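# Short Proofs of the Runtime Bounds for Typical Decomposition Approaches in MOEA/D on Many-objective Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-objective evolutionary algorithm based on decomposition (MOEA/D) usually forms its subproblems by the weighted sum (WS), Tchebycheff (TCH) or penalty-based boundary intersection (PBI) approach. Huang, Zhou, Luo and Lin bounded the expected time to solve one subproblem of the benchmarks mLOTZ and mCOCZ, assuming positive weights, one-bit mutation and neighbor size one. This paper gives short, elementary proofs of their five theorems in the same setting. The lower bounds on mLOTZ require blocks of at least two bits, and are false otherwise. Two of the upper bounds on mLOTZ also improve. With $n$ bits and $m$ objectives, WS takes expected time $O(n^2/m+n\log n)$, which matches the lower bound. For TCH, the bound falls from $O(n^2m^{m/2-2})$ to $n^22^m/m$.

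## 1 Introduction

Many-objective optimization problems (MaOPs) ask for trade-offs among four or more conflicting objectives. MOEA/D [Zhang and Li, 2007] replaces such a problem by scalar subproblems, one for each weight vector. The decomposition approach fixes the landscape of each subproblem, and hence the time needed to solve it.

Li *et al.* [2016] began the runtime analysis of MOEA/D. Doerr *et al.* [2024] studied how it fills in the Pareto front once the subproblems are solved. Recently, Zhang *et al.* [2026] analyzed coverage of the front under WS, and Tu *et al.* [2026] proved approximation guarantees. These three later papers concern two objectives. For a variable number $m$ of objectives, Huang *et al.* [2021] compared WS, TCH and PBI in five theorems, of which we know no other proof.

This paper proves all five again, under the same numbers. Our lower bounds on mLOTZ assume $m\le n$. This excludes only $m=2n$, where the original lower bounds fail (Section 2.3).

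| Theorem | Case | Lower bound (both papers) | Original upper bound | Upper bound here |
|---|---|---|---|---|
| 1 | WS, mLOTZ | $\Omega(n^2/m+n\log n)$ | $O(n^2\log m/m)$ | $O(n^2/m+n\log n)$ |
| 2 | WS, mCOCZ | $\Omega(n\log n)$ | $O(n\log n)$ | same |
| 3 | TCH, mLOTZ | $\Omega(n^2/m)$ | $O(n^2m^{m/2-2})$ | $n^22^m/m$ |
| 4 | TCH, mCOCZ | $\Omega(n\log n)$ | $O(n^{m/2+1}/m)$ | same |
| 5 | PBI, both | as in Theorems 1 and 2 | none | none |

The largest simplification concerns TCH. The original analysis builds two birth-and-death chains, imports a hitting-time formula and estimates the resulting recurrences. We need none of these steps. On mLOTZ, the sublevel sets of a TCH subproblem are nested subcubes. On mCOCZ, once the cooperative half is optimized, at most $m/2$ flips made in any order leave each plateau. For WS, one potential function replaces the worst-case ordering of improvements. All lower bounds in the table come from two lemmas that do not depend on the decomposition approach. Our PBI proof is longer than the original paragraph, because the comparison with WS made there does not establish the bound (Section 3.3).

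The general tools are known. We use multiplicative drift [Doerr *et al.*, 2012], fitness levels [Wegener, 2001], coupon collecting, and the uniformity of unseen bits in LeadingOnes [Droste *et al.*, 2002]. Parallel progress on blocks was studied by Doerr *et al.* [2013] and, for MaOPs, by Wietheger and Doerr [2024]. The nested subcubes form an unequal-block version of BlockLeadingOnes [Doerr and Kelley, 2023], each level of which is a Needle problem [Garnier *et al.*, 1999]. From Huang *et al.* [2021] we keep the case distinction for WS optima, the idea behind Theorem 2, and the two phases in Theorem 4.

## 2 Preliminaries

### 2.1 Analyzed Problems

Let $m\ge2$ be even. Both benchmarks [Laumanns *et al.*, 2004] maximize $F=(f_1,\dots,f_m)$ over $\{0,1\}^n$.

**Definition 1** (mLOTZ). *The string consists of $m/2$ blocks of integer length $L=2n/m$. The objectives $f_{2j-1}$ and $f_{2j}$ count the leading ones and the trailing zeros of block $j$.*

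We call $\max\{f_{2j-1},f_{2j}\}$ the *height* of block $j$.

**Definition 2** (mCOCZ). *The string consists of $n/2$ cooperative bits followed by $m/2$ blocks of integer length $L=n/m$. If $u$ cooperative bits are zero and block $j$ has $s_j$ ones, then*
$$f_{2j-1}=n/2-u+s_j,\qquad f_{2j}=n/2-u+L-s_j.$$

### 2.2 Decomposition Approaches

Let $z_k^*=\max_x f_k(x)$ and $y=z^*-F(x)$. On mLOTZ, $y_k=L-f_k$. On mCOCZ,
$$y_{2j-1}=u+L-s_j,\qquad y_{2j}=u+s_j. \tag{1}$$

Fix weights $\lambda_k>0$ with sum 1. Their Euclidean norm $\rho=\|\lambda\|$ satisfies $1/\sqrt m\le\rho\le1$. WS maximizes $g^{ws}=\sum_k\lambda_kf_k$. TCH minimizes $g^{tch}=\max_k\lambda_ky_k$. PBI with penalty $\theta\ge0$ minimizes
$$g^{pbi}=d_1+\theta d_2,\qquad d_1=|\lambda\cdot y|/\rho,\qquad d_2=\|y-d_1\lambda\|.$$
These are the formulas of Huang *et al.* [2021]. In particular, $\lambda$ is not rescaled to unit length in $d_2$, and our PBI proofs use this.

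### 2.3 Analyzed Algorithm

As in the original analysis, the neighbor size is one. The subproblems then do not interact, and the archive does not affect the search. Each subproblem runs as follows.

**Algorithm 1.** Choose $x$ uniformly at random. In each generation, create an offspring by flipping one uniformly chosen bit of $x$. Replace $x$ by the offspring unless its scalar value is worse.

The runtime $\tau$ is the number of generations until $x$ is optimal for the subproblem. Asymptotic bounds are for $n\to\infty$, with constants independent of $m$, $\lambda$ and $\theta$.

On mLOTZ with $L=1$ and equal weights, all three scalar functions are constant, so $\tau=0$. Lower bounds for all subproblems of mLOTZ therefore need $L\ge2$, that is, $m\le n$.

## 3 Runtime Analysis

We begin with three lemmas that hold for every scalar function of $F$.

**Lemma 1.** *Let $D_1,\dots,D_r\in\{0,\dots,\ell\}$ be counters that never increase. Suppose that in each generation, whatever the past, each positive counter decreases with probability at least $1/n$. Then all counters are zero after expected time $O(n(\ell+\log r))$.*

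*Proof.* Put $\Phi=\sum_i(2^{D_i}-1)$. A decrease of $D_i$ removes at least half of its term, so $E[\Phi_t]\le r2^\ell(1-\frac1{2n})^t$. Some counter is therefore positive at time $t$ with probability at most $\min\{1,r2^\ell e^{-t/(2n)}\}$. Sum over $t$. □

**Lemma 2.** *Take $r$ disjoint sets of one or two positions, and declare one assignment to each set bad. If every optimal solution has at most $q$ bad sets, where $q\ge 0$ is an integer, then*
$$E[\tau]\ge\frac n{14}\ln\frac r{8(q+1)}.$$

*Proof.* The number $W\le r$ of initially bad sets has mean at least $r/4$, so $\Pr(W\ge r/8)\ge1/7$. All but at most $q$ of these sets must be hit by a mutation. While $w$ of them have not been hit, the next hit takes expected time at least $n/(2w)$. Hence
$$E[\tau\mid W]\ge\sum_{q<w\le W}\frac n{2w}\ge\frac n2\ln\frac{W+1}{q+1}.$$
Apply this on the event $W\ge r/8$. □

**Lemma 3.** *Consider mLOTZ with $L\ge2$.*

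*(a) If a fixed block has height at least $q$ in every optimal solution, where $q\le L/2$ is an integer, then $E[\tau]\ge qn/8$.*

*(b) If at least $m/4$ fixed blocks have positive height in every optimal solution, then $E[\tau]\ge\frac n{14}\ln\frac m{32}$.*

*Proof.* (a) Assume $E[\tau]<\infty$. Let $\sigma_p$ be the first generation whose offspring has height at least $p$ in the block, counting the initial solution as the offspring of generation 0. Then $0=\sigma_0\le\dots\le\sigma_q\le\tau$.

Fix $p<q$, and call the first $p$ and last $p$ bits of the block *outer*. They decide whether the height is below $p$. If it is, they also determine both objective values of the block. Thus the initial values at the two inner positions $p+1$ and $L-p$ affect neither $\sigma_p$ nor any earlier acceptance decision. If $\sigma_p>0$, generation $\sigma_p$ flips an outer bit. So after that generation the offspring and the current solution agree at these two positions, and the pair of values there is uniformly distributed.

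With probability $1/4$ the pair is $(0,1)$. This caps the height at $p$ until one of the two positions is chosen, which takes expected time $n/2$. Hence $E[\sigma_{p+1}-\sigma_p]\ge n/8$. Sum over $p$.

(b) A block has height zero exactly when its two end bits are $(0,1)$. Apply Lemma 2 to these pairs with $q=0$. □

To obtain $\Omega(n^2/m+n\log n)$, it suffices to apply (a) with $q=\Omega(L)$ when $L\ge\ln n$, and (b) when $L<\ln n$. In the first case $nL=2n^2/m$ is at least $n\ln n$. In the second case $nL<n\ln n$ and $m>2n/\ln n$.

### 3.1 Analysis on WS

**Theorem 1.** *For every WS subproblem of mLOTZ, $E[\tau]=O(n^2/m+n\log m)$. In particular, $E[\tau]=O(n^2\log m/m)$. If $m\le n$, then $E[\tau]=\Theta(n^2/m+n\log n)$.*

*Proof.* Consider a block with $i$ leading ones and $j$ trailing zeros, weighted by $a$ and $b$. By symmetry, assume $a\ge b$. Give the block the counter $D=L-i$ if $a>b$, and $D=L-i-j$ if $a=b$. Since $i+j\le L$, its contribution $ai+bj$ reaches the maximum $aL$ exactly when $D=0$. So a solution is optimal exactly when all counters vanish. Every block then has height at least $L/2$, and Lemma 3 gives the lower bound.

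For the upper bound, we check the conditions of Lemma 1.

- Let $a>b$. Flipping the first zero raises $i$ and lowers $j$ by at most one, so it is a strict improvement. Every flip that lowers $i$ reverses such a flip and is rejected.
- Let $a=b$. Selection prevents $D$ from increasing. If $D>0$, there is a one after the first zero, so flipping that zero raises $i$ and preserves $j$.

Lemma 1 with $r=m/2$ and $\ell=L$ gives $E[\tau]=O(n(L+\log m))$, which is also $O(nL\log m)$. □

**Theorem 2.** *For every WS subproblem of mCOCZ, $E[\tau]=\Theta(n\log n)$.*

*Proof.* Up to an additive constant, $g^{ws}=-u+\sum_j(\lambda_{2j-1}-\lambda_{2j})s_j$, which is linear in the bits. Every optimum has $u=0$, so Lemma 2 with $r=n/2$ and $q=0$ gives the lower bound. A bit with nonzero coefficient is permanently correct once it has been chosen. Lemma 1 with $\ell=1$ gives the upper bound. □

### 3.2 Analysis on TCH

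Write $g=g^{tch}$. Since $g(x)$ never increases, we obtain upper bounds by adding the expected times needed to leave its non-optimal values.

**Theorem 3.** *For every TCH subproblem of mLOTZ, $E[\tau]\le n^22^m/m\le4n^2m^{m/2-2}$. If $m\le n$, then $E[\tau]=\Omega(n^2/m)$.*

*Proof.* Let $\lambda_k$ be a largest weight. Setting every block to $1^{\lfloor L/2\rfloor}0^{\lceil L/2\rceil}$ gives $g\le\lambda_k\lceil L/2\rceil$. Every optimum therefore has $f_k\ge\lfloor L/2\rfloor$, and Lemma 3(a) gives the lower bound.

Now let $v$ be a non-optimal value of $g$. Then
$$g\le v\iff f_k\ge L-\lfloor v/\lambda_k\rfloor\ \text{ for all }k,$$
$$g<v\iff f_k\ge L-\lceil v/\lambda_k\rceil+1\ \text{ for all }k.$$
A condition $f_k\ge t$ prescribes the first or last $t$ bits of a block, and none if $t\le0$. For each $k$, the two thresholds differ by at most one. Both sets are nonempty, so $\{g\le v\}$ is a subcube, and $\{g<v\}$ is obtained from it by prescribing $c=c_v$ further bits, with $1\le c\le m$. These subcubes are nested as $v$ decreases, so $\sum_vc_v\le n$.

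While $g(x)=v$, every flip of one of these $c$ bits is accepted. They perform a simple random walk on $\{0,1\}^c$, with $n/c$ generations per move on average, until they reach the prescribed vertex.

A simple random walk on a connected regular graph with $N$ vertices has expected return time $N$ [Levin and Peres, 2017, Chapter 1]. By the symmetry of the cube, reaching a given neighbor thus takes $2^c-1$ moves in expectation. The target is at most $c$ edges away, so the value $v$ is left in expected time at most $c2^c\cdot n/c=n2^c$. As $2^c/c$ is nondecreasing on the positive integers,
$$E[\tau]\le\sum_vn2^{c_v}\le\frac{n2^m}m\sum_vc_v\le\frac{n^22^m}m.$$
The second inequality of the theorem says $m(4/m)^{m/2}\le4$. This is an equality for $m=2$, and follows from $4/m\le1$ for $m\ge4$. □

**Theorem 4.** *For every TCH subproblem of mCOCZ, $E[\tau]=\Omega(n\log n)$ and $E[\tau]=O(n^{m/2+1}/m)$.*

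*Proof.* By (1), $g$ is strictly increasing in $u$. Every optimum thus has $u=0$, and Lemma 2 gives the lower bound. By Lemma 1 with $\ell=1$, we have $u=0$ permanently after expected time $O(n\log n)$. From then on,
$$g=\max_j\varphi_j(s_j),\qquad\varphi_j(s)=\max\{\lambda_{2j-1}(L-s),\,\lambda_{2j}s\}.$$
With $b=m/2$, this function takes at most $b(L+1)\le n$ values.

Suppose the current value $v$ is not optimal and is attained by $h\le b$ blocks. None of these blocks minimizes its $\varphi_j$. Since $\varphi_j$ is convex, moving $s_j$ one step toward a minimizer strictly lowers it. Choose one bit in each of the $h$ blocks that makes such a step. These $h$ flips are accepted in any order, and together they give $g<v$.

The next $h$ generations make exactly these flips with probability $h!/n^h\ge b!/n^b$. Splitting time into windows of $b$ generations shows that $v$ is left in expected time at most $b\,n^b/b!$. Hence
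$$E[\tau]\le O(n\log n)+\frac{n^{b+1}}{(b-1)!}=O\Big(\frac{n^{m/2+1}}m\Big).\qquad□$$

Huang *et al.* [2021] also conclude that TCH needs exponential time on some subproblems. This does not follow from their upper bounds, but it has a short proof.

**Proposition 1.** *For the TCH subproblem of mLOTZ with equal weights and $m\le n$, $E[\tau]\ge2^{m-2}$.*

*Proof.* Every optimum has $\min_kf_k\ge1$. Until this condition holds, $g$ has its worst value and every flip is accepted. The run therefore coincides so far with a random walk without selection. Each point of that walk is uniform, and satisfies the condition with probability $2^{-m}$. A union bound gives $\Pr(\tau<2^{m-1})\le1/2$. □

### 3.3 Analysis on PBI

By Lemmas 2 and 3, we only need to locate the optimal solutions roughly. Let $A=I-\lambda\lambda^T/\rho$. This matrix is symmetric with eigenvalues $1$ and $1-\rho$. For $y\ge0$,
$$d_2^2=\|Ay\|^2=\|y\|^2-(2/\rho-1)(\lambda\cdot y)^2. \tag{2}$$

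**Lemma 4.** *Consider a PBI subproblem of mLOTZ with $L\ge2$.*

*(a) If $L\ge20$, some fixed block has height at least $L/20$ in every optimum.*

*(b) If $m\ge64$, at least $m/4$ fixed blocks have positive height in every optimum.*

*Proof.* Suppose we raise $f_k$ and preserve all other objectives, changing $y$ to $y'$. Then $d_1$ strictly decreases. By (2), $d_2^2$ decreases by
$$(y_k-y_k')\big(y_k+y_k'-(2/\rho-1)\lambda_k\,\lambda\cdot(y+y')\big).$$
Since $\lambda\cdot(y+y')\le2L$, the change is a strict improvement whenever
$$y_k+y_k'\ge2(2\sqrt m-1)\lambda_kL. \tag{3}$$

(a) Fix $k$ with $\lambda_k\le1/m$. The right side of (3) is at most $(2\sqrt2-1)L<1.85L$. If the block of $f_k$ has height below $L/20$, we can rewrite it in the form $1^i0\cdots10^j$ so that $f_k$ grows by one and its other objective is unchanged. Then $y_k+y_k'>1.9L-1\ge1.85L$, so the solution was not optimal.

(b) At least $m/2$ indices $k$ have $\lambda_k\le2/m$, and they belong to at least $m/4$ blocks. For these indices, the right side of (3) is at most $8L/\sqrt m\le L$. If such a block has height zero, replace it by $1^L$ for odd $k$, or by $0^L$ for even $k$. Only $f_k$ changes, and $y_k+y_k'=L$. So the solution was not optimal. □

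**Lemma 5.** *Every optimum of a PBI subproblem of mCOCZ has $u\le2\sqrt n$.*

*Proof.* The scalar value is $G(y)$, where $G(w)=|\lambda\cdot w|/\rho+\theta\|Aw\|$ is a seminorm on $\mathbb R^m$. Put $C=1/\rho+\theta\sqrt m$.

Let $y$ belong to an optimum, and let $t=L/(2u+L)$. By (1), each coordinate pair of $ty$ is nonnegative with sum $L$. Round each pair to a nearest integer pair with sum $L$. The result $ty+e$ belongs to a solution without cooperative zeros, and all $|e_k|\le1/2$. By optimality, $G(y)\le tG(y)+G(e)$, so
$$(1-t)G(y)\le G(e)\le C/2.$$

On the other hand, all $y_k\ge u$, so $\lambda\cdot y\ge u$. The Cauchy–Schwarz inequality and $\lambda_k\le\rho$ give
$$\sqrt m\,\|Ay\|\ge\sum_k(Ay)_k=\sum_ky_k(1-\lambda_k/\rho)\ge u(m-\sqrt m)\ge um/4.$$
Thus $G(y)\ge Cu/4$, and so $(1-t)u\le2$. This means $u^2\le2u+L\le3n/2$. □

**Theorem 5.** *For every $\theta\ge0$, every PBI subproblem of mLOTZ with $m\le n$ has $E[\tau]=\Omega(n^2/m+n\log n)$. Every PBI subproblem of mCOCZ has $E[\tau]=\Omega(n\log n)$.*

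*Proof.* On mLOTZ with large $n$, the case $L\ge\ln n$ has $L\ge20$, and the case $L<\ln n$ has $m\ge64$. Combine the corresponding parts of Lemmas 3 and 4, taking $q=\lceil L/20\rceil$ in part (a). On mCOCZ, Lemma 5 lets us apply Lemma 2 to the cooperative bits with $r=n/2$ and $q=\lfloor2\sqrt n\rfloor$. □

Huang *et al.* [2021] remark that a large penalty can prevent convergence. The following example confirms this for two objectives.

**Proposition 2.** *On mCOCZ with $m=2$, $\lambda=(1-1/L,\,1/L)$ and $\theta=5$, PBI has $E[\tau]=\infty$ for all large even $n$.*

*Proof.* For bounded $u$ and $s=s_1$, we have $d_1=L+u-s+o(1)$ and $y-d_1\lambda=(1,\,u+s-1)+o(1)$. Hence
$$g^{pbi}-L=u-s+5\sqrt{1+(u+s-1)^2}+o(1).$$
The limit is $6$ at $(u,s)=(1,0)$. It is at least $5\sqrt2>7$ at the neighbors $(0,0)$, $(2,0)$ and $(1,1)$, and it is $4$ at $(0,1)$. So $(1,0)$ is a strict local optimum that is not global. The algorithm starts there with positive probability. □

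In this example, the move from $(0,0)$ to $(1,0)$ improves PBI and worsens WS, and the two approaches have different optima. This is why we do not deduce Theorem 5 from a comparison of their improvement probabilities.

## 4 Conclusions

The runtime bounds of Huang *et al.* [2021] follow from three short lemmas and a description of the optima and sublevel sets of each subproblem. On mLOTZ with $m\le n$, the same arguments determine the order of the WS runtime. They also place the worst-case TCH runtime between $2^{m-2}$ and $n^22^m/m$. The results concern positive weights, the fixed reference point $z^*$, one-bit mutation and neighbor size one. Larger neighborhoods and other mutation operators need further arguments.

## References

[Doerr and Kelley, 2023] B. Doerr and A. J. Kelley. Fourier analysis meets runtime analysis: Precise runtimes on plateaus. arXiv:2302.08021, 2023.

[Doerr *et al.*, 2012] B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64:673–697, 2012.

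[Doerr *et al.*, 2013] B. Doerr, D. Sudholt, and C. Witt. When do evolutionary algorithms optimize separable functions in parallel? In *Proceedings of FOGA*, 2013.

[Doerr *et al.*, 2024] B. Doerr, M. S. Krejca, and N. Weeks. Proven runtime guarantees for how the MOEA/D computes the Pareto front from the subproblem solutions. arXiv:2405.01014, 2024.

[Droste *et al.*, 2002] S. Droste, T. Jansen, and I. Wegener. On the analysis of the (1+1) evolutionary algorithm. *Theoretical Computer Science*, 276:51–81, 2002.

[Garnier *et al.*, 1999] J. Garnier, L. Kallel, and M. Schoenauer. Rigorous hitting times for binary mutations. *Evolutionary Computation*, 7(2):173–203, 1999.

[Huang *et al.*, 2021] Z. Huang, Y. Zhou, C. Luo, and Q. Lin. A runtime analysis of typical decomposition approaches in MOEA/D framework for many-objective optimization problems. In *Proceedings of IJCAI*, pages 1682–1688, 2021.

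[Laumanns *et al.*, 2004] M. Laumanns, L. Thiele, and E. Zitzler. Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions. *IEEE Transactions on Evolutionary Computation*, 8(2):170–182, 2004.

[Levin and Peres, 2017] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. Second edition, American Mathematical Society, 2017.

[Li *et al.*, 2016] Y.-L. Li, Y.-R. Zhou, Z.-H. Zhan, and J. Zhang. A primary theoretical study on decomposition-based multiobjective evolutionary algorithms. *IEEE Transactions on Evolutionary Computation*, 20(4):563–576, 2016.

[Tu *et al.*, 2026] J. Tu, W. Zheng, and B. Doerr. Proven approximation guarantees for the MOEA/D multi-objective optimizer. arXiv:2612.13169, 2026.

[Wegener, 2001] I. Wegener. Theoretical aspects of evolutionary algorithms. In *Proceedings of ICALP*, pages 64–78, 2001.

[Wietheger and Doerr, 2024] S. Wietheger and B. Doerr. Near-tight runtime guarantees for many-objective evolutionary algorithms. arXiv:2404.12746, 2024.

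[Zhang and Li, 2007] Q. Zhang and H. Li. MOEA/D: A multiobjective evolutionary algorithm based on decomposition. *IEEE Transactions on Evolutionary Computation*, 11(6):712–731, 2007.

[Zhang *et al.*, 2026] D. Zhang, Z. Zhong, W. Zheng, and B. Doerr. Superior runtime guarantees for the MOEA/D multi-objective optimizer via weighted-sum decomposition. In *Proceedings of AAAI*, 2026.
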